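\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Transient Stability under All Passive Faults]{Transient Stability under All Passive Faults:\\ Critical Inertia and Compositional\\ Excitation Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Transient stability is normally verified one contingency at a time. We ask whether generators can be kept in synchronism under all faults at once, using only their field windings. The generators follow a first-principles round-rotor model with constant turbine torque. A fault is any passive behavior of the network, of any duration, that meets given lower bounds on dissipation. The controllers share a time reference and have unlimited field voltage.

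The answer depends on inertia. Above an explicit threshold, a local switching law prevents pole slipping under every such fault. For an explicit range of smaller inertias, no excitation law does. For one undamped machine with torque $\tau$ whose loss rates all equal a small number $\mu$, both thresholds are of order $\tau/\mu^2$. We also give a continuous local law that uses no network data. It makes the post-fault steady state of a shifted passive, lossy network globally asymptotically stable if each generator satisfies one inequality that does not involve the size of the network. With enough inertia, this law also withstands all the faults. In the phasor model the threshold disappears, since a large gain suffices for any inertia. Our constants are very conservative.
\end{abstract}

\maketitle

\section{Introduction}

A power system is called transiently stable when its generators stay in step after a large disturbance. In practice this is tested by simulating a list of faults, and the test says nothing about faults missing from the list. One would prefer a guarantee for every location, type and duration of fault, obtained from conditions on individual generators.

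Caliskan and Tabuada \cite{CT} proposed a route to such guarantees. They model the machines without phasors, keep the losses of the network, and add up the shifted Hamiltonians of the components. They also ask for an analysis of operational limits during transients and for suitable excitation controllers. This paper follows their program.

\subsection{Compositional Analysis and Its Obstacle}

The generator inequality in \cite{CT} is written in the frame of each rotor, while the power balance of the network holds in a common frame. The two differ when the rotors are misaligned, and the correction \cite{CTc} had to bring in control of the angles; see the discussion in \cite{Jiang}. The obstacle is real. A constant-field generator that exports power is not shifted passive in the common frame, even locally \cite[Remark 3]{Jiang}.

For this model, almost global stability has been proved for one machine on an infinite bus, under conditions that call for sufficient damping \cite{Bar,NW}. For networks, Jiang \cite{Jiang} obtains local orbital stability by means of additional current injections. Other designs act on the turbine \cite{AD}, or on a battery together with the exciter and the governor \cite{KRP}.

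\subsection{Excitation Control of Lossy Networks}

Control by the field winding alone has mostly been studied in the flux-decay phasor model. Robust decentralized designs go back to \cite{WGH}. Ortega et al.\ \cite{Ort} proved that a stabilizing feedback exists in the presence of transfer conductances. Casagrande et al.\ \cite{Cas} constructed a global controller, which is centralized and requires conditions on the parameters. It can be decentralized if the derivative of each generator's active power is estimated \cite{LOC}. The global results concern a fixed post-fault network. We know of no earlier result that keeps the rotor angles bounded under arbitrary sustained faults, or that shows when this is impossible.

\subsection{Stability under All Faults}

We treat the network as an adversary restricted only by passivity and minimal losses (Assumption~\ref{asm:fault}). The turbines are not controlled, mechanical damping may be zero, and no FACTS devices are used. Each exciter knows its own rotor angle relative to a clock, and its voltage is unlimited. We obtain three results.

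First, we determine the order of the inertia $M$ needed to withstand all faults. Theorem~\ref{thm:no} gives a fault that defeats every excitation law for a range of inertias. Theorem~\ref{thm:relay} gives a local switching law that defeats every fault when the inertias and the initial energy satisfy explicit bounds. For one undamped machine with equal loss rates $\mu$, the two match up to a constant (Corollary~\ref{cor}): the mechanical time $\sqrt{M/\tau}$ must exceed a multiple of the electromagnetic time $1/\mu$.

Second, we prove a compositional theorem of the kind sought in \cite{CT}. Under a continuous law that uses no network data, one inequality per generator implies global asymptotic stability on any shifted passive network with the same minimal losses (Theorem~\ref{thm:comp}). With enough inertia, this law both withstands all faults and recovers from them (Theorem~\ref{thm:all}).

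Third, in the flux-decay model with a positive definite conductance matrix, the same law with a large gain works for every inertia (Theorem~\ref{thm:phasor}). The phasor approximation therefore hides the limit found in Theorem~\ref{thm:no}.

Some ingredients are classical. Switched excitation and dynamic braking are standard in practice \cite{Kun}, the saturations follow Teel \cite{Teel}, and Lemma~\ref{lem:eq} is the existence of weighted centers for monotone complementarity problems \cite{KMNY}.

\section{Notations}

We identify $\mathbb{C}$ with $\mathbb{R}^2$ and write $a\cdot b=\operatorname{Re}(\bar ab)$. A star marks a steady-state value and a hat marks the deviation from it. Differential inequalities are understood in integrated form, so stored energies may jump downward. We put $s=s(\delta)=\max\{-1,\min\{1,\delta\}\}$ and use freely the bounds
\[
|e^{j\delta}-1|\le 2|s|,\qquad 1-\cos\delta\le 2s^2,\qquad \textstyle\int_0^\delta s\ge s^2/2 .
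\]

\section{Single Generator}

\subsection{Model}

We use the machine of \cite{CT}, but let the field current vary. Let $\omega_s$ be the synchronous velocity and $\theta^*$ an angle set point. The rotor angle is $\omega_st+\theta^*+\delta$ and its velocity is $\omega=\omega_s+\nu$. We take $\delta\in\mathbb{R}$, so slipped poles are counted. In the frame rotating at $\omega_s$, let $V$ be the terminal voltage, $I$ the outgoing current and $\lambda$ the stator flux. Then
\begin{align}
\dot\delta&=\nu,\qquad M\dot\nu=\tau-D\nu-T,\qquad T=\psi i_q,\label{mech}\\
\dot\lambda&=-j\omega_s\lambda+rI+V,\qquad \lambda=z-LI,\qquad z=\psi e^{j(\theta^*+\delta)}.\label{stator}
\end{align}
Here $M,L,r>0$ and $D\ge0$. The constant $\tau>0$ is the net mechanical torque at velocity $\omega_s$, and $\psi=L_mI_f$ is proportional to the field current. The subscripts $d,q$ denote components in the rotor frame, as in $i_d+ji_q=Ie^{-j(\theta^*+\delta)}$. Thus $\lambda_d=\psi-Li_d$, $\lambda_q=-Li_q$, and
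\begin{equation}\label{dq}
\dot\lambda_d=\omega\lambda_q+ri_d+v_d,\qquad \dot\lambda_q=-\omega\lambda_d+ri_q+v_q .
\end{equation}
The zero-sequence circuit is passive and produces no torque, so we count it as part of the network. In this section we rotate the frame so that $\theta^*=0$.

The field winding obeys $V_f=r_fI_f+\frac{d}{dt}(L_fI_f-L_mi_d)$, that is,
\[
V_f=\frac{r_f}{L_m}\psi+\Big(\frac{L_f}{L_m}-\frac{L_m}{L}\Big)\dot\psi+\frac{L_m}{L}(v_d+ri_d-\omega Li_q).
\]
Since $L_fL>L_m^2$, we can assign $\dot\psi$ by local feedback. We also admit jumps of $\psi$, across which $\lambda$ is continuous. Finally, we define the mechanical rate $\Omega>0$ by
\begin{equation}\label{Omega}
M\Omega^2+D\Omega=\tau .
\end{equation}
Note that $M\Omega=\sqrt{M\tau}$ if $D=0$, and $M\Omega\ge\frac12\sqrt{M\tau}$ if $M\ge D^2/\tau$.

\subsection{Passive Faults}

Consider $N$ generators, labeled by a subscript $i$, and fix numbers $g_i>0$ and $\alpha>0$.

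\begin{assumption}\label{asm:fault}
The voltages $V_i$ are locally square integrable, and there is a function $H(t)\ge0$ such that
\begin{equation}\label{fault}
\dot H\le\sum_i\Big(V_i\cdot I_i+\frac{r_i}{2}|I_i|^2-g_i|V_i|^2\Big)-\alpha H .
\end{equation}
\end{assumption}

We call any such behavior a \emph{passive fault}. It covers every passive network with a shunt conductance $g_i$ at terminal $i$ and further losses of at least $\alpha$ times its stored energy $H$. The network may be nonlinear and unbalanced, and it may switch forever.

The term with $r_i$ lends half of the stator resistance to the network. Because of it, every asymptotically stable passive linear network with the currents as inputs satisfies \eqref{fault} for some $g_i$ and $\alpha$. Indeed, if $X$ is its state, add to its energy a small multiple of a positive definite quadratic form $Q$ with $\dot Q\le-|X|^2-|V|^2+k|I|^2$ for some constant $k$.

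\subsection{A Fault That No Exciter Can Withstand}

Define
\[
t_0=\big(\alpha+4r/L+8gL\omega_s^2\big)^{-1},
\]
and suppose that
\begin{equation}\label{light}
gr\le\frac12,\qquad M\ge\frac{4\pi\tau}{\omega_s^2},\qquad M+Dt_0\le\frac{\tau t_0^2}{4\pi}.
\end{equation}
Let the machine start with $\delta=\nu=i_q=0$, as it does just after its current has been interrupted. Let the network impose
\[
v_d=ri_d,\qquad v_q=\omega\lambda_d .
\]
By \eqref{dq}, $\lambda_q$ remains zero. Hence $T\equiv0$ and $\dot\lambda_d=2ri_d$, whatever $\psi$ does.

The rotor then accelerates freely. We have $M\nu^2/2\le\tau\delta$, so $\omega\le2\omega_s$ as long as $\delta\le2\pi$. Integrating \eqref{mech} twice gives $M\delta+D\int_0^t\delta=\tau t^2/2$. Since $\delta$ is increasing, $\delta(t)\ge\tau t^2/(2M+2Dt)$, and $\delta$ reaches $2\pi$ no later than $t_0$.

It remains to show that the network can afford this behavior. Put $H=q\lambda_d^2/2$ with $q=(1-t/t_0)/L$. Until $\delta$ reaches $2\pi$,
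\begin{align*}
V\cdot I-g|V|^2&=(r-gr^2)i_d^2-g\omega^2\lambda_d^2\ \ge\ \tfrac r2i_d^2-4g\omega_s^2\lambda_d^2,\\
\dot H+\alpha H&=\tfrac12(\dot q+\alpha q)\lambda_d^2+2rq\lambda_di_d\ \le\ \tfrac r2i_d^2+\tfrac12\big(\dot q+\alpha q+4rq^2\big)\lambda_d^2 .
\end{align*}
The choice of $t_0$ gives $\dot q+\alpha q+4rq^2\le-8g\omega_s^2$. So \eqref{fault} holds, even without the term in $r$. Afterwards we set $V=0$ and $H=0$, and any other generators are short-circuited throughout. We have proved the following.

\begin{theorem}\label{thm:no}
Suppose a generator satisfies \eqref{light} and starts with $\delta=\nu=i_q=0$. For every locally bounded excitation $\psi(t)$, however it is generated, there is a passive fault with $H(0)=\lambda_d(0)^2/2L$ under which $\delta$ reaches $2\pi$ by time $t_0$.
\end{theorem}

This fault is adversarial and is not an ordinary short circuit. It collects the energy injected by the exciter and spends it on keeping the torque at zero.

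\subsection{A Continuous Excitation Law}

Choose a gain $\kappa>0$. For $\psi>0$ define
\[
d=\frac{\psi^2}{2\kappa M},\qquad \eta=\nu-d,\qquad w=\eta+\min\Big\{d,\frac\Omega8\Big\}+\frac\Omega8s(\delta).
\]
Let $T^\circ$ be the point of $[\tau/2,3\tau/2]$ nearest to $\tau-D\eta+M\Omega w$. Our law is
\begin{equation}\label{law}
\dot\psi=\kappa\Big(\frac{T^\circ}{\psi}-i_q\Big)-\frac{D}{2M}\psi .
\end{equation}
It involves neither the network nor the steady-state current and excitation. It gives $M\dot d=T^\circ-T-Dd$, and therefore
\[
M\dot\eta=\tau-D\eta-T^\circ .
\]
The electrical torque has dropped out of this equation.

If $\eta\ge\Omega/4$, then $w\ge\Omega/8$ and $M\dot\eta\le\max\{-M\Omega w,-\tau/2\}\le-M\Omega^2/8$. In the same way, $\eta\le-3\Omega/8$ implies $\dot\eta\ge\Omega^2/8$. Thus the \emph{strip}
\[
-3\Omega/8\le\eta\le\Omega/4
\]
is invariant and is reached by time $8|\eta(0)|/\Omega^2$, for any network. In the strip $|w|\le\Omega/2$. By \eqref{Omega} the saturation of $T^\circ$ is then inactive, and $\dot\eta=-\Omega w$.

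For a constant $d^*\in[0,\Omega/8]$ put
\[
\zeta=\tfrac8\Omega(\eta+d^*),\quad \rho=\tfrac8\Omega(d-d^*),\quad b=\tfrac8\Omega\big(\min\{d,\tfrac\Omega8\}-d^*\big),\quad\sigma=\zeta+s .
\]
In the strip we have $|\zeta|\le3$, $|b|\le\min\{1,|\rho|\}$, and
\[
\dot\delta=\nu=\tfrac\Omega8(\sigma-s+\rho),\qquad\dot\zeta=-\Omega(\sigma+b).
\]
Let $x^2=s^2+\sigma^2$ and
\[
\Phi=\frac5\Omega\Big(8\int_0^\delta s+\frac{\sigma^2}2\Big).
\]
Almost everywhere, $\dot s=8\beta\dot\delta$ with $\beta(t)\in[0,1/8]$. Hence
\[
\tfrac15\dot\Phi=-s^2-(1-\beta)(\sigma^2-s\sigma)+\rho(s+\beta\sigma)-\sigma b\le-\tfrac7{16}x^2+\tfrac85|\rho|x,
\]
and so
\begin{equation}\label{Phi}
\dot\Phi\le-2x^2+8|\rho|x .
\end{equation}

Now take $d^*=0$. Suppose that $\delta(0)=\nu(0)=0$ and that $\rho\le\bar\rho<1/4$ at all times. The solution starts in the strip with $x\le\bar\rho$. When $x>4\bar\rho$, the function $\Phi$ decreases. When $x\le4\bar\rho$, we have $\Omega\Phi/5=4\delta^2+\sigma^2/2\le64\bar\rho^2$. This bound on $\Phi$ therefore always holds, and it gives $|\delta|\le4\bar\rho$. Since $\rho=4\psi^2/(\kappa M\Omega)$, we obtain the next statement.

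\begin{lemma}\label{lem:angle}
Let \eqref{mech} and \eqref{law} hold with $\delta(0)=\nu(0)=0$. If $\psi\le\Psi$ at all times and $16\Psi^2<\kappa M\Omega$, then $|\delta|\le16\Psi^2/(\kappa M\Omega)$ and $|\nu|\le\Omega/2$ at all times.
\end{lemma}

\subsection{A Shifted Hamiltonian in the Common Frame}\label{sec:shift}

Let $(\psi^*,I^*,V^*)$, with $\psi^*>0$, be a steady state of \eqref{mech}--\eqref{stator} at $\delta=\nu=0$. In this subsection we work \emph{per unit}: flux is measured in units of $\psi^*$, current in units of $\tau/\psi^*$, and time in units of $1/\omega_s$. The unit of energy is then $\tau$, and $\omega_s=\psi^*=\tau=\operatorname{Im}I^*=1$. Put
\[
J=|I^*|\ge1,\qquad c=\min\Big\{1,\frac g8,\frac r{72(r+L)^2}\Big\},\qquad A=\frac{40J^2}c+\frac8r .
\]
Our condition on the generator is
\begin{equation}\label{star}
\kappa\le\frac r{200},\qquad\kappa M\Omega\ge\frac{4000A}c .
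\end{equation}
The first inequality is a choice of gain, and the second holds for all large $M$. Take $d^*=1/(2\kappa M)$ and $\varepsilon=8d^*/\Omega=4/(\kappa M\Omega)$. We will use
\[
cr\le\tfrac1{72},\qquad cL\le\tfrac1{288},\qquad\varepsilon\le\tfrac c{1000A}\le\tfrac18,\qquad\Omega\le\tfrac1{M\Omega}\le1,\qquad A\ge1+\kappa .
\]
All estimates below are made in the strip. Steps 1 and 2 use only \eqref{mech}, \eqref{law} and $\varepsilon\le1/8$.

\emph{Step 1: the rotor.} Write $\psi=1+p$, so that $\rho=\varepsilon p(2+p)$. Since $x\le5$,
\[
8|\rho|x\le16\varepsilon|p|x+40\varepsilon p^2\le x^2+48\varepsilon p^2 .
\]
Also $b^2\le3\varepsilon p^2$, as one sees from $b^2\le\rho^2$ for $|p|\le1$ and from $b^2\le|\rho|$ for $p>1$. With $y^2=x^2+b^2\le18$, inequality \eqref{Phi} yields
\begin{equation}\label{rotor}
\dot\Phi\le-y^2+51\varepsilon p^2 .
\end{equation}

\emph{Step 2: the field.} Let $\gamma=Dd^*\le\varepsilon$ and $u=T^\circ-1-\gamma$. Then $u=\frac\Omega8(M\Omega(\sigma+b)-D\zeta)$, so $|u|\le y/4$ by \eqref{Omega}. With $\xi=p/(1+p)$, the law becomes
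\[
\dot p=\kappa(h-f),\qquad h=u-(i_q-1),\qquad f=T^\circ\xi+\gamma p .
\]
Put $a=I^*e^{-j\delta}$ and $\hat\imath=\hat Ie^{-j\delta}$. Then $i=a+\hat\imath$ and $|a-I^*|\le2J|s|$. Both $|h|$ and $|i-I^*|$ are at most
\[
n=|\hat I|+3Jy .
\]
Since $\hat z=pe^{j\delta}+(e^{j\delta}-1)$ and $pf\ge0$,
\begin{equation}\label{core}
\begin{aligned}
\frac d{dt}\frac{p^2}{2\kappa}+\hat I\cdot j\hat z&=p\,(u-a_q+1)-pf+\hat I\cdot j(e^{j\delta}-1)\\
&\le3Jy|p|+2y|\hat I| .
\end{aligned}
\end{equation}

\emph{Step 3: a barrier at $\psi=0$.} Let $B=p-\log(1+p)\ge0$. Because $T^\circ\in[\frac12,\frac32]$, we have $\dot B\le\kappa(|\xi|n-\xi^2/2)$ and $|\dot p|\le\kappa(n+\frac32|\xi|+\gamma|p|)$. Therefore
\begin{equation}\label{barrier}
\begin{aligned}
2|\dot p|n+3\dot B&\le\kappa\big(12n^2-\tfrac12\xi^2+\gamma^2p^2\big)\\
&\le\tfrac r8|\hat I|^2+\tfrac{J^2}cy^2-\tfrac\kappa2\xi^2+\kappa\varepsilon p^2 .
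\end{aligned}
\end{equation}

\emph{Step 4: the energy.} Define
\[
W_1=\tfrac L2|\hat I|^2+\tfrac M2\nu^2+U,\qquad U=\psi\,(a_d-\operatorname{Re}I^*)-\sin\delta .
\]
The stator equation reads $L\dot{\hat I}=-(r+jL)\hat I-\hat V+\dot z+j\hat z$. Using $\hat I\cdot\dot z=\hat\imath_d\dot p+\nu\psi\hat\imath_q$ and $\dot a_d=\nu a_q$, we find
\begin{equation}\label{energy}
\dot W_1=-\hat V\cdot\hat I-r|\hat I|^2-D\nu^2+\hat I\cdot j\hat z+\dot p\,(i_d-\operatorname{Re}I^*)+\nu(1-\cos\delta).
\end{equation}
The term with $\dot p$ is at most $|\dot p|n$. Since $\nu=\frac\Omega8(\zeta+\rho)\le\frac18(4+2\varepsilon p^2)$, the last term is at most $y^2+\varepsilon p^2$.

\emph{Step 5: the losses.} In the strip $\omega\ge\frac58+d$, so we may define $\Gamma=-Lp\hat\imath_q/\omega$. Writing $\hat v=\hat Ve^{-j\delta}$, we have
\[
L\dot{\hat\imath}_q=\omega p+\nu+1-\cos\delta-\omega L\hat\imath_d-r\hat\imath_q-\hat v_q,\qquad\dot\nu=-\Omega w+\frac{\psi\dot p}{\kappa M}.
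\]
It follows that
\begin{align*}
\dot\Gamma={}&-p^2+Lp\hat\imath_d+\frac p\omega\big(r\hat\imath_q+\hat v_q-\nu-1+\cos\delta\big)\\
&-\frac{\Omega w}{\omega^2}Lp\hat\imath_q+\Big(\frac{p\psi}{\kappa M\omega^2}-\frac1\omega\Big)L\dot p\,\hat\imath_q .
\end{align*}
The last bracket has modulus at most $2$. Indeed, $0\le p\psi/(\kappa M)\le2d\le2\omega$ for $p\ge0$, and $|p\psi|/(\kappa M)\le d^*/2\le1/128$ for $p<0$. Next, $\Omega|w|/\omega^2\le1.3$. Since $p\rho\ge0$, we have $-p\nu/\omega\le|p\zeta|/5\le0.3|p|y$. Finally, $(1-\cos\delta)/\omega\le3.2y$. Thus
\begin{equation}\label{loss}
\begin{aligned}
\dot\Gamma&\le-p^2+|p|\big(3(r+L)|\hat I|+2|\hat V|+4y\big)+2L|\dot p|n\\
&\le-\tfrac14p^2+9(r+L)^2|\hat I|^2+4|\hat V|^2+16y^2+2L|\dot p|n .
\end{aligned}
\end{equation}

\emph{Step 6: the sum.} Let
\[
W=W_1+\frac{p^2}{2\kappa}+3B+c\Gamma,\qquad S=W+A\Phi .
\]
Add \eqref{core}, \eqref{barrier}, \eqref{energy} and $c$ times \eqref{loss}. Use $2cL\le1$ together with
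\[
3Jy|p|\le\tfrac c8p^2+\tfrac{18J^2}cy^2,\qquad2y|\hat I|\le\tfrac r8|\hat I|^2+\tfrac8ry^2 .
\]
The result is
\begin{equation}\label{W}
\dot W\le-\hat V\cdot\hat I-\tfrac{5r}8|\hat I|^2+\tfrac g2|\hat V|^2-\tfrac\kappa2\xi^2-\big(\tfrac c8-A\varepsilon\big)p^2+(A-1)y^2 .
\end{equation}
For a lower bound on $W$, write $U=p(a_d-\operatorname{Re}I^*)-(1-\cos\delta)\operatorname{Re}I^*$. Then
\[
|U|\le\frac{p^2}{8\kappa}+As^2,\qquad|c\Gamma|\le\frac L4|\hat I|^2+\frac{p^2}{8\kappa},
\]
and hence
\begin{equation}\label{Wlow}
W\ge\tfrac L4|\hat I|^2+\tfrac M2\nu^2+\tfrac1{4\kappa}p^2+3B-As^2 .
\end{equation}
We have $\Phi\ge20s^2$ and $52A\varepsilon\le c/16$. Combining \eqref{W} and \eqref{Wlow} with \eqref{rotor} gives the following result.

\begin{theorem}\label{thm:gen}
Let a generator with the law \eqref{law} satisfy \eqref{star}. On the strip, the function $S$ is positive definite about the steady state and has compact sublevel sets in $\{\psi>0\}$. Moreover, per unit,
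\[
\dot S\le-\hat V\cdot\hat I-\tfrac{5r}8|\hat I|^2+\tfrac g2|\hat V|^2-y^2-\tfrac c{16}p^2 .
\]
\end{theorem}

So the generator, together with a shunt conductance, is shifted passive on the strip. This holds in the common frame and for all rotor angles.

\section{Stability Analysis of Multi-Machine Power Systems}

We return to physical units and write $P=\omega_s\sum_i\tau_i$ for the total generated power.

\subsection{The Critical Inertia}

Assume $r_i\le\omega_sL_i$ for all $i$, and let
\[
\mu=\min_i\min\{\alpha,\ r_i/L_i,\ g_iL_i\omega_s^2\}\le\omega_s,\qquad K=(400N)^2 .
\]
For each generator put
\[
m_i=M_i(\nu_i+\Omega_i\delta_i),\qquad\ell_i=K\tau_i/\mu,\qquad\Psi_i^2=1000L_iP/\mu .
\]
The \emph{switching law} starts with $\psi_i=0$. It sets $\psi_i=\Psi_i$ when $m_i$ rises to $\ell_i$, and resets $\psi_i=0$ when $m_i$ falls to $-\ell_i$. We suppose that
\begin{equation}\label{heavy}
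M_i\Omega_i>\frac{20K}\mu\sum_k\tau_k\quad\text{for all }i,
\end{equation}
and that
\begin{equation}\label{init}
\delta_i(0)=\nu_i(0)=0\ \text{ for all }i,\qquad H(0)+\sum_i\frac{|\lambda_i(0)|^2}{2L_i}\le\frac P\mu .
\end{equation}

Consider the longest initial time interval on which $|m_i|\le M_i\Omega_i/4$ for all $i$. Since $\dot\delta_i=-\Omega_i\delta_i+m_i/M_i$, on this interval $|\delta_i|\le1/4$ and $|\nu_i|\le\Omega_i/2$. By \eqref{Omega} and \eqref{heavy}, $\Omega_i\le\tau_i/(M_i\Omega_i)\le\omega_s$. Also
\[
\dot m_i=\tau_i+(M_i\Omega_i-D_i)\nu_i-T_i,\qquad|(M_i\Omega_i-D_i)\nu_i|\le\tau_i/2 .
\]
While $\psi_i=0$, the variable $m_i$ therefore increases at a rate between $\tau_i/2$ and $3\tau_i/2$. So $m_i\ge-\ell_i$ always, and every complete de-excited phase lasts at least $4K/3\mu$. In particular, each generator switches at most twice in any time interval of length $K/\mu$.

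Let $E=H+\sum_iL_i|I_i|^2/2$. Between switchings, \eqref{stator} and \eqref{fault} give
\[
\dot E\le\sum_i\Big(\omega_iT_i-\frac{r_i}2|I_i|^2-g_i|V_i|^2\Big)-\alpha H .
\]
For each generator, \eqref{dq} gives
\[
L\dot T=\psi(\omega\psi-\omega Li_d-ri_q-v_q)\ge\tfrac12\omega_s\psi^2-\psi\,(3\omega_sL|I|+|V|),
\]
and thus
\[
\frac{\dot T}{\omega_s}\ge\frac{\psi^2}{4L}-18L|I|^2-\frac{2|V|^2}{L\omega_s^2}.
\]
Now define
\[
F=E+\sum_i\Big(\omega_s(m_i+\ell_i)+\frac{M_i}2\nu_i^2-\frac{\mu T_i}{72\omega_s}\Big).
\]
The terms $\omega_iT_i$ cancel in $\dot F$, and we are left with
\[
\dot F\le2P-\frac\mu2E-\frac\mu{288}\sum_i\frac{\psi_i^2}{L_i}.
\]

From here on, measure energy in units of $P/\mu$ and time in units of $1/\mu$. If some generator is excited, then $\dot F\le-1$. If none is, then $F\le E+2K+1$ and $\dot F\le2-E/2$. In both cases,
\begin{equation}\label{down}
F\ge3K\quad\Longrightarrow\quad\dot F\le-1 .
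\end{equation}
Since $\Psi_i|I_i|/72\le L_i|I_i|^2/4+7$, we also have
\begin{equation}\label{Flow}
F\ge\frac E2+\sum_i\omega_s(m_i+\ell_i)-7N .
\end{equation}

At a switching of generator $i$, the current $i_d$ jumps by $\pm\Psi_i/L_i$ and $i_q$ is unchanged. So $F$ increases by at most $\frac{73}{72}\Psi_i|I_i|+500$, with $I_i$ taken before the jump. If $F\le4K$ before the jump, then $E\le10K$ by \eqref{Flow}, and $\Psi_i|I_i|\le\sqrt{2000E}$. The increase is then at most $200\sqrt K=K/2N$.

We claim that $F\le4K$ throughout. We argue by induction over the switchings, taking simultaneous ones in turn. Initially $F\le K+1$. Suppose $F$ exceeds $3K$ during a time interval of length $t$, having been at most $3K$ just before. This interval contains at most $2N(t/K+1)$ switchings, which add at most $t+K$. By \eqref{down} the flow removes at least $t$. This proves the claim.

By \eqref{Flow}, in physical units, $|m_i|\le5K\sum_k\tau_k/\mu$. By \eqref{heavy} this is strictly less than $M_i\Omega_i/4$, so the interval under consideration never ends. This establishes the next theorem.

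\begin{theorem}\label{thm:relay}
Suppose $r_i\le\omega_sL_i$ for all $i$, and let \eqref{heavy} and \eqref{init} hold. Under the switching law, for every passive fault and all $t\ge0$,
\[
|\delta_i(t)|\le\frac{5K\sum_k\tau_k}{\mu M_i\Omega_i}<\frac14,\qquad|\nu_i(t)|\le\frac{\Omega_i}2 .
\]
\end{theorem}

When the three loss rates coincide, $t_0=1/13\mu$, and Theorems~\ref{thm:no} and \ref{thm:relay} combine as follows.

\begin{corollary}\label{cor}
Consider one generator with $D=0$ and $\alpha=r/L=gL\omega_s^2=\mu\le\omega_s/200$. Let it start with $\delta=\nu=0$, $I=0$ and $\psi^2\le LP/\mu$, and let $H(0)\le\psi(0)^2/2L$.
\begin{itemize}
\item If $4\pi\tau/\omega_s^2\le M\le\tau/(2200\mu^2)$, every excitation law lets the rotor slip a full turn under some passive fault.
\item If $M>C\tau/\mu^2$, where $C$ is an absolute constant, the switching law keeps $|\delta|<1/4$ under every passive fault.
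\end{itemize}
\end{corollary}

The switching law keeps the generators in step, but it never settles. For convergence we turn to \eqref{law}.

\subsection{Equilibria}

Suppose the steady-state currents are $I=j\omega_sYz$, where $Y+Y^H$ is positive definite. Fix the angles $\theta_i^*$. The vector of $q$-axis currents is then $\mathcal A\psi$, where
\[
\mathcal A_{ik}=\omega_s\operatorname{Re}\big(e^{-j\theta_i^*}Y_{ik}e^{j\theta_k^*}\big),\qquad\psi^T\mathcal A\psi=\omega_s\operatorname{Re}(z^HYz).
\]
Hence $\|1-t\mathcal A\|<1$ for small $t>0$. The map $R(\chi)_i=\frac12\big(\chi_i+\sqrt{\chi_i^2+4t\tau_i}\big)$ is $1$-Lipschitz, and $\psi=R(\chi)$ means that $\psi_i>0$ and $\psi_i-t\tau_i/\psi_i=\chi_i$. The positive solutions of the torque balance $\psi_i(\mathcal A\psi)_i=\tau_i$ are thus the fixed points of the contraction $\psi\mapsto R(\psi-t\mathcal A\psi)$.

\begin{lemma}\label{lem:eq}
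If $Y+Y^H$ is positive definite, then for any angles $\theta_i^*$ there is exactly one steady state with $\delta_i=\nu_i=0$ and $\psi_i>0$ for all $i$.
\end{lemma}

If the set points come from a desired power flow with positive excitations, this steady state is that power flow.

\subsection{Compositional Stability}

We now fix the post-fault network, which may be nonlinear.

\begin{assumption}\label{asm:net}
In the synchronous frame, the network and its loads form a locally Lipschitz, time-invariant system with state $X$, inputs $I_i$ and outputs $V_i$. The power system has a steady state with $\delta_i=\nu_i=0$ and $\psi_i^*>0$. There are a proper, positive definite $C^1$ function $\hat H(\hat X)$ and a continuous, positive definite function $Q(\hat X)$ such that
\[
\dot{\hat H}\le\sum_i\Big(\hat V_i\cdot\hat I_i+\frac{r_i}2|\hat I_i|^2-g_i|\hat V_i|^2\Big)-Q .
\]
\end{assumption}

Let every generator use \eqref{law} and satisfy \eqref{star}. We first check that solutions with $\psi_i(0)>0$ exist for all time. Outside the strip, the identity \eqref{energy} still holds and $|u|\le1$. So \eqref{core} and the first line of \eqref{barrier} hold there with $y$ replaced by $1$. Per unit, the function $W_0=W_1+p^2/2\kappa+3B+A$ then satisfies, everywhere,
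\[
W_0\ge\tfrac L2|\hat I|^2+\tfrac M2\nu^2+\tfrac1{4\kappa}p^2+3B,\qquad\dot W_0\le-\hat V\cdot\hat I+C(1+W_0)
\]
for some constant $C$. Apply Gronwall's inequality to $\hat H+\sum_i\tau_iW_{0,i}$. It shows that the state stays bounded, and each $\psi_i$ stays away from zero, on bounded time intervals.

After a finite time every generator is in its strip. From then on, Theorem~\ref{thm:gen} and Assumption~\ref{asm:net} give
\[
\frac d{dt}\Big(\hat H+\sum_i\tau_iS_i\Big)\le-Q-\sum_i\omega_s\tau_i\Big(\tfrac r8|\hat I|^2+y^2+\tfrac c{16}p^2\Big)_i,
\]
where the last bracket is per unit. The right side vanishes only at the steady state, because $y=p=0$ forces $\delta=\nu=0$. The function on the left is positive definite with compact sublevel sets, and the steady state lies in the interior of all the strips. Lyapunov's theorem now gives the following.

\begin{theorem}\label{thm:comp}
Let the network satisfy Assumption~\ref{asm:net}, and let each generator use \eqref{law}. If \eqref{star} holds for each generator, then the steady state is globally asymptotically stable on $\{\psi_i>0\text{ for all }i\}$.
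\end{theorem}

As in \cite{CT}, the test for a generator involves only its own parameters and steady state, together with the conductance $g_i$ at its terminal. Neither the topology nor $N$ appears in it.

\subsection{One Law for the Fault and the Recovery}

Fix gains $\kappa_i\le r_i/200$, initial values $\psi_i(0)>0$, and a bound on $H(0)+\sum_i|I_i(0)|^2$. Let $\delta_i(0)=\nu_i(0)=0$, and let an arbitrary passive fault act. The constants $C_1,C_2,\dots$ below depend neither on the fault nor on the inertias.

We apply Section~\ref{sec:shift} to each generator, with the reference point $\psi^*=\psi(0)$, $i_d^*=0$, $i_q^*=\tau/\psi^*$. For large inertias \eqref{star} holds, and the solution starts in the strips. Put $\Lambda=H+\sum_i\tau_iW_i$, and add \eqref{fault} to the inequalities \eqref{W}. The terms in $V_i$ and $I_i$ sum to $-\frac{r_i}8|\hat I_i|^2-\frac{g_i}2|\hat V_i|^2$ plus an affine function. Since $y^2\le18$,
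\[
\dot\Lambda\le C_1-\alpha H-\sum_i\omega_s\tau_i\Big(\tfrac r{16}|\hat I|^2+\tfrac\kappa2\xi^2+\tfrac c{16}p^2\Big)_i .
\]
Where the right side is nonnegative, $H$, $\hat I$, $p$ and $\xi$ are bounded. So are $B$, $U$ and $\Gamma$, and so is $M\nu^2\le(3+|\rho|)^2/64$. Thus $\Lambda\le C_2$ there, and $\Lambda(t)\le\max\{\Lambda(0),C_2\}$ for all $t$. By \eqref{Wlow}, $\psi_i$ and $|I_i|$ are at most $C_3$. Lemma~\ref{lem:angle} then bounds the angles.

Next, consider a balanced linear network with the currents as inputs that satisfies \eqref{fault} with a positive definite quadratic $H$. It is asymptotically stable. Let $Z$ be its impedance matrix at $\omega_s$ plus $\operatorname{diag}(r_i+j\omega_sL_i)$. By \eqref{fault}, $Z+Z^H\ge\operatorname{diag}(r_i)$, so Lemma~\ref{lem:eq} applies to $Y=Z^{-1}$. By linearity, Assumption~\ref{asm:net} holds. In the steady state $P=\sum_i(V_i^*\cdot I_i^*+r_i|I_i^*|^2)$, so \eqref{fault} gives
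\[
\sum_i\Big(\frac{r_i}2|I_i^*|^2+g_i|V_i^*|^2\Big)\le P .
\]
Moreover $\tau_i/|I_i^*|\le\psi_i^*\le(|V_i^*|+|r_i+j\omega_sL_i||I_i^*|)/\omega_s$. The steady states of all such networks therefore lie in one compact set with $\psi_i^*>0$. Hence \eqref{star} holds for all of them once the inertias are large, and we reach the following conclusion.

\begin{theorem}\label{thm:all}
Fix $N$, $\omega_s$, $\alpha$, the parameters $r_i,L_i,D_i,\tau_i,g_i$, gains $\kappa_i\le r_i/200$, values $\psi_i(0)>0$, and a bound on $H(0)+\sum_i|I_i(0)|^2$. There are constants $M_0$ and $C$ such that, if all $M_i\ge M_0$, the law \eqref{law} has the following properties for any set points.
\begin{enumerate}
\item If $\delta_i(0)=\nu_i(0)=0$ for all $i$, then under every passive fault and for all $t\ge0$,
\[
|\delta_i|+|\nu_i|\le C/\sqrt{M_i},\qquad\psi_i+|I_i|\le C .
\]
\item On every balanced linear network that satisfies \eqref{fault} with a positive definite quadratic $H$, the steady state of Lemma~\ref{lem:eq} is globally asymptotically stable on $\{\psi_i>0\}$.
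\end{enumerate}
\end{theorem}

\begin{remark}
In this regime the critical clearing time of every passive fault is infinite. If lines are lost for good and the remaining network is as in (2), the system converges to its new steady state without any update of the controllers.
\end{remark}

\section{Comparison with the Phasor Model}

The flux-decay model of \cite{Cas,Ort} keeps \eqref{mech} and replaces \eqref{stator} and the network by $I=j\omega_sYz$. Here $Y$ is the Kron-reduced admittance matrix, and $\omega_s\psi_i$ is the internal voltage, whose derivative can again be assigned locally. We assume $\operatorname{Re}(v^HYv)\ge g|v|^2$ for all $v$, where $g>0$. All generators use \eqref{law} with a common gain $\kappa$.

First let $Y(t)$ be measurable and locally bounded. Since $\sum_iT_i\ge g\omega_s|\psi|^2$,
\[
\frac d{dt}\frac{|\psi|^2}2\le\kappa\Big(\frac32\sum_i\tau_i-g\omega_s|\psi|^2\Big).
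\]
Therefore
\[
|\psi|^2\le\Psi^2:=\max\Big\{|\psi(0)|^2,\frac{3\sum_i\tau_i}{2g\omega_s}\Big\},
\]
a bound that does not depend on $\kappa$. The currents are locally bounded, so the term $T^\circ/\psi$ keeps each $\psi_i$ positive, and solutions exist for all time. Lemma~\ref{lem:angle} applies as soon as $\kappa$ is large.

Now let $Y$ be constant with $\|Y\|\le G$, and take the steady state of Lemma~\ref{lem:eq}. Then
\[
\sum_i\hat I_i\cdot j\omega_s\hat z_i\ge\sum_i\Big(\frac g2|\omega_s\hat z_i|^2+\frac g{2G^2}|\hat I_i|^2\Big).
\]
For each generator, let $g_1$ and $r_1$ be the per-unit values of $g/2$ and $g/2G^2$. Put $A_1=5J^2/g_1+1/r_1+1$ and $S_1=p^2/2\kappa+A_1\Phi$. Take $\kappa$ so large that $\varepsilon\le1/8$ and $51A_1\varepsilon\le g_1/4$. By \eqref{rotor}, \eqref{core} and $|\hat z|\ge|p|$, in the strip we have
\[
\dot S_1\le-\hat I\cdot j\hat z+g_1|\hat z|^2+r_1|\hat I|^2-y^2-\tfrac14g_1p^2 .
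\]
When these inequalities are summed with weights $\tau_i$, the first three terms make a nonpositive contribution. This gives a strict Lyapunov function. The currents are bounded, so each $\psi_i$ stays away from zero, and all solutions converge.

Finally, $g\omega_s|\psi^*|^2\le\sum_i\tau_i$, $|I^*|\le G\omega_s|\psi^*|$ and $\psi_i^*\ge\tau_i/|I_i^*|$. One gain thus serves all such $Y$ and all set points.

\begin{theorem}\label{thm:phasor}
Consider the flux-decay model with the law \eqref{law}, arbitrary $M_i,\tau_i>0$ and $D_i\ge0$, and $\operatorname{Re}(v^HYv)\ge g|v|^2$.
\begin{enumerate}
\item Let $\delta_i(0)=\nu_i(0)=0$, $\psi_i(0)>0$ and $\kappa M_i\Omega_i>16\Psi^2$ for all $i$. For every measurable, locally bounded $Y(t)$, we have $|\delta_i(t)|\le16\Psi^2/(\kappa M_i\Omega_i)$ for all $t\ge0$.
\item For every $G$ there is $\kappa_0$ such that, for all $\kappa\ge\kappa_0$, all constant $Y$ with $\|Y\|\le G$ and all set points, the steady state of Lemma~\ref{lem:eq} is globally asymptotically stable on $\{\psi_i>0\}$.
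\end{enumerate}
\end{theorem}

Part (2) is a static, decentralized, global solution of the problem studied in \cite{Cas,LOC,Ort}, for networks with a positive definite conductance matrix. Part (1) should be compared with Theorem~\ref{thm:no}. The phasor model omits the power $\dot\psi\,i_d$ that the exciter sends into the stator, and the ability of the network to store it. The fault in Theorem~\ref{thm:no} relies on these two effects.

\section{Conclusion and Future Work}

With a time reference, unlimited field voltage and enough inertia, local excitation control keeps first-principles generators in synchronism under all passive faults with given minimal losses. It also makes a compositional test for global stability valid. The need for inertia is intrinsic, and for an undamped machine with equal loss rates we have found its order.

These results describe what is possible in principle and are not a design for existing plants. The constants in \eqref{star} and \eqref{heavy} ask for far more inertia than real machines have, and we have not modeled exciter ceilings or damper windings. We also do not know the exact critical inertia, its dependence on $N$, or whether a single law can achieve both fault tolerance and convergence at inertia of order $\tau/\mu^2$.

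\end{document}
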